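# A Sharp Threshold for the Balancing Regularizer in Rectangular Matrix Completion with Over-Specified Rank

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study gradient descent on the lifted Burer-Monteiro objective for rectangular matrix completion when the input rank is too large. The weight $\lambda$ of the balancing regularizer then decides whether the matrix can be recovered. With one surplus column and sampling rate $n^{-c}\le p\le 1-n^{-c}$, there is an explicit threshold $\lambda^\star=1/2+o(1)$. Below it, gradient descent recovers the matrix exactly from an open set of initializations. Above it, recovery fails from almost every initialization, however accurate. For $0<\lambda<1/2$ we also prove local convergence at rate $t^{-(1-\epsilon)/(2\lambda)}$ with any number of surplus columns.

## 1 Introduction

Gradient descent on a low rank factorization [1] is a standard method for matrix completion. For a rectangular matrix the factorization $X=UV^\top$ is determined only up to a change of basis, and it is customary to add a penalty $\frac{\lambda}{4}\|U^\top U-V^\top V\|_F^2$ that selects balanced factors [2].

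Zheng and Lafferty [3] view this penalty as choosing one positive semidefinite lifting of the unknown matrix. Given the correct rank, they prove linear convergence with $\lambda=1/2$, a value that cancels a term in their curvature estimate. They regard the penalty as a device of the analysis and omit it from their experiments.

In this paper we ask whether the value $1/2$ has any meaning for the algorithm itself. We show that it does once the input rank is too large by one. The true matrix is then one of many global minimizers, and the dynamics must choose among them. Up to a vanishing correction, $1/2$ is the weight at which gradient descent stops choosing the true matrix. Above it, the true matrix remains a global minimizer but attracts only a set of measure zero, even if 99% of the entries are observed.

Section 2 describes the setting. Section 3 states the results and outlines the proofs, which are given in full in the appendix. Section 4 discusses related work, and Section 5 lists what remains open.

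## 2 Lifting, Surplus Columns, and Gradient Descent

We write $\|\cdot\|$ for the Euclidean and operator norms. Let $X^\star=U^\star\Sigma^\star V^{\star\top}\in\mathbb R^{n_1\times n_2}$ be a rank-$r$ SVD with condition number $\kappa=\sigma_1^\star/\sigma_r^\star$. Put $n=\max(n_1,n_2)$ and $n_{\min}=\min(n_1,n_2)$. The column spaces of $U^\star,V^\star$ are $\mathcal U,\mathcal V$, and their rows are $u_i,v_j$. We assume $X^\star$ is $\mu$-incoherent:
$$\|u_i\|^2\le\mu r/n_1,\qquad\|v_j\|^2\le\mu r/n_2 .$$
Each entry belongs to the observed set $\Omega$ independently with probability $p$, and $\mathcal P_\Omega$ sets the other entries to zero. "With high probability" means with probability at least $1-c_1n^{-c_2}$, for universal constants $c_1,c_2>0$.

For $Z=[U;V]\in\mathbb R^{(n_1+n_2)\times k}$, let
$$X=UV^\top,\qquad E=X-X^\star,\qquad M=p^{-1}\mathcal P_\Omega E,\qquad\Delta=U^\top U-V^\top V .$$
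The objective and its gradient are
$$f(Z)=\frac1{2p}\|\mathcal P_\Omega E\|_F^2+\frac\lambda4\|\Delta\|_F^2,\qquad
\nabla f(Z)=\begin{bmatrix}MV\\M^\top U\end{bmatrix}+\lambda\begin{bmatrix}U\Delta\\-V\Delta\end{bmatrix}.\tag{1}$$
We take $\lambda>0$ and $k>r$, and iterate $Z_{t+1}=Z_t-\eta\nabla f(Z_t)$.

**Definition 1.** The *recovery set* $\mathcal B$ consists of those $Z_0$ for which $Z_t$ converges to a point with $UV^\top=X^\star$.

Such a limit is stationary, so $U\Delta=V\Delta=0$ and hence $\Delta=0$. It therefore lies in
$$\mathcal S=\{\bar ZO:\ O^\top O=I_k\},\qquad\bar Z=[Z^\star,0],\qquad Z^\star=[U^\star;V^\star]\,\Sigma^{\star1/2}.$$

Let $T$ be the space of matrices $U^\star\zeta^\top+\xi V^{\star\top}$. The first $r$ columns of $Z$ can absorb small errors in $T$. The visible part of a surplus column $[a;b]$ is thus measured by
$$q(a,b)=\min_{W\in T}\|\mathcal P_\Omega(ab^\top+W)\|_F^2 .$$

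**Definition 2.** With $a,b$ ranging over unit vectors in $\mathcal U^\perp,\mathcal V^\perp$, the *critical weight* is
$$\lambda^\star=\frac1{2p}\max\Big\{\max_a\min_bq(a,b),\ \max_b\min_aq(a,b)\Big\}.$$

*Remarks.* (i) The gradient (1) is normalized as in Algorithm 1 of [3]. We omit the row-wise projection, as the experiments there do. (ii) If $(i,j)\notin\Omega$, then $X^\star+c\,e_ie_j^\top$ has rank at most $k$ and fits the data. Thus $f$ has zeros outside $\mathcal S$ and arbitrarily close to it. (iii) The two terms of $\nabla f$ are orthogonal, so the critical points of $f$ do not depend on $\lambda>0$.

## 3 Main Result: Threshold Analysis

**Theorem 1.** There are universal constants $c_0,c_3$ such that the following holds. Let $k=r+1$ and suppose
$$L:=\frac{\mu r\log n}{p(1-p)}\cdot\frac n{n_{\min}}\le n^{c_0}.\tag{2}$$
Then with high probability
$$\Big|\lambda^\star-\frac12\Big|\le c_3\sqrt{\frac{\mu r\log n}{p\,n_{\min}}},$$
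and for all $\lambda>0$ and $0<\eta\le1/(4(1+\lambda)\sigma_1^\star)$:

(a) if $\lambda<\lambda^\star$, then $\mathcal B$ has nonempty interior;

(b) if $\lambda>\lambda^\star$, then $\mathcal B$ has Lebesgue measure zero.

*Remarks.* (i) Part (b) covers every random initialization that has a density, at any scale, and every condition number. (ii) From any point close enough to $\mathcal S$, the iterates converge to a zero of $f$, by the usual Łojasiewicz argument [14]. So for $\lambda>\lambda^\star$, almost every such run fits all the observations and returns a wrong matrix.

The next theorem gives explicit successful initializations below the threshold. It allows any $k>r$ and much sparser sampling. Given a rank-$r$ estimate $\hat Z=[\hat U;\hat V]$, draw $\Gamma\in\{\pm n_1^{-1/2}\}^{n_1\times(k-r)}$ uniformly. Project its columns onto the orthogonal complement of the range of $\hat U$, and orthonormalize them to obtain $\hat A$.

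**Theorem 2.** There are universal constants $c_4,c_5,c_6$ such that the following holds. Let $k>r$, $\epsilon>0$ and $\epsilon\le\lambda\le\frac12-\epsilon$. Suppose
$$p\ge\frac{c_4(\mu r+k)\log n}{\epsilon^2n_{\min}},\qquad0<\eta\le\frac{c_5\epsilon}{\sigma_1^\star},\qquad0<\tau\le\Big(\frac{p\epsilon}{\kappa k}\Big)^{c_6}.$$
With high probability over $\Omega$ and $\Gamma$, whenever
$$\min_{O^\top O=I_r}\|\hat Z-Z^\star O\|_F\le\tau^3\sqrt{\sigma_1^\star},\qquad
\left\|Z_0-\begin{bmatrix}\hat U&\sqrt{\tau\sigma_1^\star}\,\hat A\\\hat V&0\end{bmatrix}\right\|_F\le\tau^3\sqrt{\sigma_1^\star},$$
the iterates satisfy
$$\|U_tV_t^\top-X^\star\|_F\le\tau^2\sigma_1^\star\,(1+2\lambda\eta\tau\sigma_1^\star t)^{-(1-\epsilon)/(2\lambda)} .$$

*Remark.* At the sample size of [3], a number of their iterations proportional to $\log(1/\tau)$ supplies $\hat Z$. If $p\ge n^{-c}$ for a small universal $c$ and the other parameters are bounded, their spectral initialization is already accurate enough [3, Appendix B].

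### 3.1 Proof Sketch

The four lemmas below hold with high probability under the hypotheses of Theorem 1. The first shows that, near $\mathcal S$, the surplus column $z=(a,b)\in\mathcal U^\perp\times\mathcal V^\perp$ approximately performs gradient descent on the quartic form
$$F(z)=\frac1{2p}q(a,b)+\frac\lambda4\big(\|a\|^2-\|b\|^2\big)^2 .$$

**Lemma 1.** Near $\bar Z$ there are analytic coordinates $(y,z,O)$, with $O$ orthogonal, in which $\mathcal S=\{y=0,z=0\}$. One step of gradient descent acts on $w=(y,z)$ by
$$w^+=\big((I-\eta\mathcal H)y,\ z-\eta\nabla F(z)\big)+\mathcal E(w).$$
Here $\vartheta:=\|I-\eta\mathcal H\|<1$, and $\mathcal E$ is analytic with $D\mathcal E(0)=0$ and $\mathcal E(0,z)=O(\|z\|^4)$.

To see where $1/2$ comes from, replace $q$ by its typical value $p\|a\|^2\|b\|^2$. The gradient flow of $F$ then satisfies
$$\frac d{dt}\log\frac{\|a\|}{\|b\|}=(1-2\lambda)\big(\|a\|^2-\|b\|^2\big).$$
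For $\lambda<1/2$ one half of the column decays faster than the other. For $\lambda>1/2$ the halves stay comparable, which gives $ab^\top$ time to move onto unobserved entries. We make this rigorous by studying the directions along which $z$ can vanish.

**Lemma 2.** If $w_t\to0$, then either the convergence is geometric, or $\|y_t\|\le\|z_t\|^3$ for large $t$ and
$$\sqrt t\,z_t\to\omega/\sqrt{8\eta F(\omega)},$$
where $\omega$ is a critical point of $F$ on the unit sphere with $F(\omega)>0$.

Call a critical point a *strict saddle* if the Hessian there has a negative eigenvalue. The main probabilistic step is the following.

**Lemma 3.** On the product of the unit spheres of $\mathcal U^\perp$ and $\mathcal V^\perp$, every critical point of $q$ with positive value is a strict saddle.

This leaves only the directions $(a,0)$ and $(0,b)$, and these become strict saddles of $F$ when $\lambda>\lambda^\star$. Part (b) then follows from the last lemma.

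**Lemma 4.** If every critical point of $F$ on the unit sphere with positive value is a strict saddle, then $\mathcal B$ has measure zero.

## 4 Related Work

The balancing penalty comes from Tu et al. [2]. For correctly specified rank, the analysis of [3] has since been sharpened in several ways. Ma et al. [4] and Chen, Liu and Li [5] removed the projection. Ma, Li and Chi [6] removed the penalty in matrix sensing, and Zhang et al. [7] did so in completion. Cai, Lu and You [8] obtained nearly optimal sample complexity with Riemannian methods. In all these settings the data determine the matrix among those of the input rank.

In matrix sensing, restricted isometry preserves this uniqueness when the rank is over-specified, so the issue is speed [9]. Xiong, Ding and Du [10] showed that imbalance between the factors gives linear convergence without a penalty. The one-sided initialization in Theorem 2 borrows their idea. Our penalty drives the imbalance to zero, and the proof must show that the error decays faster. Chen, Zhang and Zhang [11] study over-specified sensing with the penalty, and exhibit balanced initializations whose error is of exact order $1/t$.

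For completion with over-specified rank, the closest work is by Ma and Fattahi [12]. For semidefinite matrices, they show that gradient descent reaches an error proportional to the initialization scale. That finite-time bound does not decide whether the limit is $X^\star$. We know of no earlier almost-everywhere failure theorem for this problem, or of a threshold in $\lambda$.

Lee et al. [13] proved that gradient descent avoids strict saddles. Their theorem does not apply to $\mathcal S$, which consists of global minimizers, so we apply the classical invariant cone argument to directions of approach. Our use of the Łojasiewicz inequality follows [14], and the study of limit directions goes back to the gradient conjecture [15]. Lemma 1 is a Lyapunov-Schmidt reduction, related to the ravines of Davis, Drusvyatskiy and Jiang [16].

## 5 Conclusion

With one surplus column, the weight of the balancing regularizer determines whether exact recovery is possible, and the customary value $1/2$ is asymptotically critical. Our failure theorem is limited to $k=r+1$ and to the sampling rates (2). We conjecture that it extends to more surplus columns and to $n\,\mathrm{polylog}(n)$ observations. We have not bounded the size of the limiting error, nor determined on which side of $\lambda^\star$ the exact value $1/2$ falls.

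## A Technical Lemmas

We use two standard results.

*Matrix Chernoff bound* [17]. Consider independent positive semidefinite operators on a $d$-dimensional space, each of norm at most $B$, whose expected sum has spectrum in $[m_-,m_+]$. Let $0<\delta<1$. The sum is at least $(1-\delta)m_-$ except with probability $de^{-\delta^2m_-/2B}$, and at most $(1+\delta)m_+$ except with probability $de^{-\delta^2m_+/3B}$.

*Łojasiewicz inequality* (see [14]). Let $\Psi$ be analytic near a compact set and let $\Psi_0\in\mathbb R$. There are $c>0$ and $\theta\in[\frac12,1)$ such that $\|\nabla\Psi\|\ge c|\Psi-\Psi_0|^\theta$ at all points of the set where $|\Psi-\Psi_0|\le c$.

The Chernoff bound immediately gives the following form of [18, Theorem 4.1].

**Lemma 5.** Let $T'$ be a fixed subspace with $\|\mathcal P_{T'}(e_ie_j^\top)\|_F^2\le B$ for all $i,j$. If $p\ge c\delta^{-2}B\log n$, then with high probability
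$$\big|p^{-1}\|\mathcal P_\Omega W\|_F^2-\|W\|_F^2\big|\le\delta\|W\|_F^2\quad\text{for all }W\in T'.$$

From here through Appendix D we assume (2), and we work on the event that Lemma 5 holds for $T$ with $\delta=1/2$. In this appendix and Appendix C, the symbols $\lesssim$ and $O(\cdot)$ hide fixed powers of $L$. These are smaller than any given power of $n$ once $c_0$ is small.

Let $N$ be the matrix with entries $\mathbf 1\{(i,j)\in\Omega\}-p$, and let $\Omega_i=\{j:(i,j)\in\Omega\}$.

**Lemma 6.** With high probability:

(i) $|\Omega_i|\le pn_2+c\sqrt{pn_2\log n}$ for all $i$, and likewise for columns;

(ii) $|x^\top Ny|\lesssim\|x\|+\|y\|$ for all probability vectors $x,y$;

(iii) for all $\alpha\perp\mathcal U$, $\beta\perp\mathcal V$ and $W\in T$,
$$|\langle\mathcal P_\Omega(\alpha\beta^\top),W\rangle|\lesssim\big(\|\alpha\|_\infty\|\beta\|+\|\alpha\|\|\beta\|_\infty\big)\|W\|_F .$$

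*Proof.* Part (i) is the scalar Chernoff bound.

For (ii), Hoeffding's inequality and a union bound give
$$|\mathbf 1_I^\top N\mathbf 1_J|\le c\sqrt{\log n}\,\big(|I|\sqrt{|J|}+\sqrt{|I|}\,|J|\big)$$
for all index sets $I,J$. Integrate over the level sets of $x$ and $y$. With $x_{(i)}$ the decreasing rearrangement, we have $\int|\{x>s\}|\,ds=1$ and
$$\int|\{x>s\}|^{1/2}ds=\sum_ix_{(i)}(\sqrt i-\sqrt{i-1})\le c\sqrt{\log n}\,\|x\| .$$

For (iii), write $W=\xi V^{\star\top}+U^\star\zeta^\top$ with $\|\xi\|_F,\|\zeta\|_F\le\|W\|_F$. Since $\alpha\beta^\top\perp T$, the inner product equals
$$\sum_{l\le r}(\alpha\circ\xi_l)^\top N(\beta\circ V_l^\star)+\sum_{l\le r}(\alpha\circ U_l^\star)^\top N(\beta\circ\zeta_l),$$
where $l$ indexes columns and $\circ$ is the entrywise product. The entries of $U^\star,V^\star$ are $O(n^{-1/2})$, and $\|N\|\le c\sqrt n$ with high probability [19, Theorem 4.4.5]. ∎

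Let $\Lambda_i$ be the orthogonal projector onto the vectors that are supported on $\Omega_i$ and orthogonal to $\mathcal V$.

**Lemma 7.** With high probability, for every unit $b\perp\mathcal V$ and every $Y=\alpha b^\top+W$ with $W\in T$,
$$\|Y(P_{\mathcal V}^\perp-bb^\top)\|_F\le\tfrac2p\|\mathcal P_\Omega Y\|_F .$$
The transposed statement also holds.

*Proof.* Fix an antisymmetric $K$ with $KV^\star=0$. Write $\Lambda_i=D-\Pi$, where $D$ projects onto the coordinates in $\Omega_i$ and $\Pi$ onto the range of $DV^\star$. Then
$$\|\Lambda_iK\Lambda_i\|_F^2\ge\|DKD\|_F^2-2\|\Pi KD\|_F^2 .$$
Except with probability $n^{-10}$ we have $V^{\star\top}DV^\star\succeq\frac p2I$, and then $\|\Pi KD\|_F^2\le\frac2p\|V^{\star\top}DKD\|_F^2$. Since $K$ has zero diagonal and $V^{\star\top}K=0$,
$$\mathbb E\|DKD\|_F^2=p^2\|K\|_F^2,\qquad\mathbb E\|V^{\star\top}DKD\|_F^2\le p^2\frac{\mu r}{n_2}\|K\|_F^2 .$$
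Hence $\mathbb E\|\Lambda_iK\Lambda_i\|_F^2\ge\frac{p^2}2\|K\|_F^2$.

Now consider $r$-tuples $(K_l)$ of such matrices, and put $K(u)=\sum_lu(l)K_l$. The quadratic forms $\|\Lambda_iK(u_i)\Lambda_i\|_F^2$ are independent over $i$ and have norm at most $\mu r/n_1$. Their expected sum is at least $\frac{p^2}2\sum_l\|K_l\|_F^2$. By the Chernoff bound, with high probability
$$\sum_i\|\Lambda_iK(u_i)\Lambda_i\|_F^2\ge\frac{p^2}4\sum_l\|K_l\|_F^2\quad\text{for all tuples.}$$

Write $Y(P_{\mathcal V}^\perp-bb^\top)=U^\star\zeta^\top$ and choose $K_l=b\zeta_l^\top-\zeta_lb^\top$, so that $\sum_l\|K_l\|_F^2=2\|\zeta\|_F^2$. Let $Y_i$ be the $i$th row of $Y$, as a column vector. It differs from $\zeta u_i$ by an element of $\mathcal V+\mathbb Rb$, so
$$\Lambda_iK(u_i)\Lambda_i=\Lambda_i(bY_i^\top-Y_ib^\top)\Lambda_i .$$
This has squared norm at most $2\|\Lambda_iY_i\|^2\le2\sum_{j\in\Omega_i}Y_{ij}^2$. Summing over $i$ proves the lemma. ∎

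## B Reduction to the Surplus Column

In this appendix and Appendix D, constants may depend on $X^\star,\Omega,p,\lambda,\eta$.

### B.1 Proof of Lemma 1

Let $\mathcal L_1,\mathcal L_2$ be the derivatives of $X$ and $\Delta$ at $\bar Z=[\bar U;\bar V]$. Then
$$\nabla^2f(\bar Z)[H,H]=\tfrac1p\|\mathcal P_\Omega\mathcal L_1H\|_F^2+\tfrac\lambda2\|\mathcal L_2H\|_F^2\le(3+4\lambda)\sigma_1^\star\|H\|_F^2 .$$
In particular,
$$\eta\|\nabla^2f(\bar Z)\|<1.\tag{3}$$

The map $\mathcal L_1$ is onto $T$, where $\mathcal P_\Omega$ is injective. The map $\mathcal L_2$ takes values in the symmetric matrices with zero $(k,k)$ entry. It attains all of them on the directions $[\bar UK;-\bar VK]$ with $K$ symmetric, which $\mathcal L_1$ annihilates.

The kernel of the Hessian therefore has dimension $\binom k2+n_1+n_2-2r$. By a dimension count it is the orthogonal sum of two spaces that it contains: the rotations $\bar ZK$ with $K$ antisymmetric, and the matrices $[0,z]$ with $z\in\mathcal U^\perp\times\mathcal V^\perp$. Here $K\mapsto\bar ZK$ is injective because $k=r+1$. Let $\mathcal H\succ0$ be the Hessian restricted to the orthogonal complement $\mathcal F$ of its kernel.

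By the inverse function theorem, each $Z$ near $\bar Z$ is uniquely $(\bar Z+y'+[0,z])O$, with $y'\in\mathcal F$ and $z$ small and $O$ near $I$. For fixed $z$, the objective has an analytic local minimizer $y'=y_*(z)=O(\|z\|^2)$. Put $y=y'-y_*(z)$ and write $f=\tilde f(y,z)$. When $y'=O(\|z\|^2)$ and $O=I$,
$$E=\mathcal L_1y'+ab^\top+O(\|z\|^3),\qquad\Delta=\mathcal L_2y'+(\|a\|^2-\|b\|^2)e_ke_k^\top+O(\|z\|^3).\tag{4}$$
Minimizing over $y'$ gives $\tilde f(0,z)=F(z)+O(\|z\|^5)$. By construction $\nabla_y\tilde f(0,z)=0$.

The derivative of $Z\mapsto w$ at $\bar Z$ is an orthogonal projection. By the chain rule and rotation equivariance, a gradient step acts as $w^+=w-\eta\mathcal A(w)\nabla\tilde f(w)$, with $\mathcal A$ analytic and $\mathcal A(0)=I$. This has the stated form, and (3) gives $\vartheta<1$. ∎

The properties of $\mathcal E$ imply
$$\mathcal E=O(\|w\|\|y\|+\|z\|^4),\qquad\partial_y\mathcal E=O(\|w\|),\qquad\partial_z\mathcal E=O(\|y\|+\|z\|^3).\tag{5}$$

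### B.2 Proof of Lemma 2

Write $\varrho=\|z\|$ and $\mathcal W=\{\|y\|\le\varrho^3\}$. By (5), $\mathcal W$ is forward invariant near $0$, and outside it $\|y^+\|\le(\vartheta+O(\|w\|))\|y\|$. Fix $\vartheta_1\in(\vartheta^{1/3},1)$. An orbit tending to $0$ thus either satisfies $\|w_t\|=O(\vartheta_1^t)$ or eventually stays in $\mathcal W\setminus\{0\}$. We consider the second case, in which $f=F(z)+O(\varrho^5)$.

*Step 1: a scaled gradient inequality.* We claim that there are $c>0$ and $\theta\in[\frac12,1)$ such that, for small nonzero $w\in\mathcal W$,
$$f\le c\varrho^4\quad\Longrightarrow\quad\|\nabla f\|_F\ge c\varrho^3(f/\varrho^4)^\theta.\tag{6}$$

For small $c$, the hypothesis forces $\|a\|,\|b\|\ge\varrho/2$. The least singular values of $U$ and $V$ are then of order $\varrho$. Let $\nu\hat a\hat b^\top$ be the leading singular component of $\mathcal P_T^\perp E$. By (4), $\nu\asymp\varrho^2$ and $E=O(\varrho^2)$.

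Partition $X$ into blocks according to $Q_1=[U^\star,\hat a]$, $Q_2=[V^\star,\hat b]$ and their orthogonal complements. Then
$$X_{11}=\begin{bmatrix}\Sigma^\star+O(\varrho^2)&O(\varrho^2)\\O(\varrho^2)&\nu\end{bmatrix}.$$
All entries of $X_{11}^{-1}$ except the $(k,k)$ entry are $O(1)$. The last row of $X_{12}$ and the last column of $X_{21}$ vanish, so that entry plays no role in $X_{11}^{-1}X_{12}$ or $X_{21}X_{11}^{-1}$. Since $X$ has rank $k$,
$$X_{22}=X_{21}X_{11}^{-1}X_{12}=O(\|X_{21}\|\|X_{12}\|).$$

The matrix $\hat E=\nu\hat a\hat b^\top+\mathcal P_TE$ is $E$ with this block removed. Let $R=\mathcal P_\Omega E$ and $\hat R=\mathcal P_\Omega\hat E$. Lemma 7 applied to $\hat E$ gives
$$\|X_{12}\|+\|X_{21}\|=O(\|R\|+\|X_{12}\|\|X_{21}\|).$$
Both blocks are $O(\varrho^2)$, so both are $O(\|R\|)$. Consequently $\hat R=R+O(\|R\|^2)$, and the ranges of $U,V$ are within $O(\|R\|)$ of those of $Q_1,Q_2$.

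Apply the Łojasiewicz inequality at level $0$ to $\Psi(\alpha,\beta,W)=\|\mathcal P_\Omega(\alpha\beta^\top+W)\|_F^2$, with $W\in T$. The points $(\hat a,\hat b,\mathcal P_TE/\nu)$ lie in a fixed compact set, so
$$\|Q_1^\top\hat R\|_F+\|\hat RQ_2\|_F\ge c'\varrho^2(\|R\|_F^2/\varrho^4)^\theta .$$
Errors of order $\|R\|^2$ are negligible against the right side. Hence
$$\|U^\top R\|_F+\|RV\|_F\ge c''\varrho^3(\|R\|_F^2/\varrho^4)^\theta .$$
Also $\|Z\Delta\|_F\ge c''\varrho\|\Delta\|_F\ge c''\varrho^3(\|\Delta\|_F^2/\varrho^4)^\theta$. The two terms of $\nabla f$ are orthogonal, which proves (6).

*Step 2: $f_t/\varrho_t^4$ is bounded below.* Suppose $f_t\le\gamma\varrho_t^4$ at some large $t$, with $\gamma$ a small constant. By (3), $f_s-f_{s+1}\ge\frac\eta2\|\nabla f_s\|_F^2$ for $s\ge t$. As long as $\varrho_s\in[\varrho_t/2,2\varrho_t]$, (6) and concavity give
$$\|\nabla f_s\|_F\le C\varrho_t^{4\theta-3}\big(f_s^{1-\theta}-f_{s+1}^{1-\theta}\big).$$
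The total subsequent movement is then at most $C'\gamma^{1-\theta}\varrho_t<\varrho_t/2$. So $\varrho_s$ never leaves this interval, contradicting $\varrho_s\to0$.

*Step 3: the direction converges.* Let $\omega_t=z_t/\varrho_t$, and let $g_t$ be the spherical gradient of $F$ at $\omega_t$. Lemma 1 gives
$$\varrho_{t+1}^{-2}=\varrho_t^{-2}+8\eta F(\omega_t)+O(\varrho_t),\qquad\omega_{t+1}=\omega_t-\eta\varrho_t^2g_t+O(\varrho_t^3).\tag{7}$$
By Step 2, $\varrho_t^2\asymp1/t$. Thus $F(\omega_{t+1})\le F(\omega_t)-c\|g_t\|^2/t+C/t^2$.

Put $d_t=\|g_t\|+t^{-1/2}$. For large $C'$, the sequence $F(\omega_t)+C'/t$ decreases by at least $c\,d_t^2/t$ at step $t$. Let $F_\infty$ be its limit and $\chi_t>0$ its excess over $F_\infty$. The Łojasiewicz inequality on the sphere, with some exponent $\theta'\in[\frac12,1)$, gives $\chi_t^{\theta'}\le Cd_t$. Therefore
$$\chi_t^{1-\theta'}-\chi_{t+1}^{1-\theta'}\ge c\,d_t/t\ge c'\|\omega_{t+1}-\omega_t\| .$$
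So $\omega_t$ converges to some $\omega$, which is critical because $\sum_t\|g_t\|/t<\infty$. By (7) and Step 2, $\varrho_t^{-2}/t\to8\eta F(\omega)>0$. ∎

## C Saddle Property

### C.1 Proof of Lemma 3

Suppose $(a,b)$ is a critical point with positive semidefinite Hessian and value $q_0>0$. We derive a contradiction by perturbing one coordinate of $a$ together with the coordinates of $b$ observed in that row.

Let $\mathcal Q$ be the orthogonal projector onto the matrices supported on $\Omega$ and orthogonal to $T$. Then $q(\alpha,\beta)=\|\mathcal Q(\alpha\beta^\top)\|_F^2$, which depends only on $P_{\mathcal U}^\perp\alpha$ and $P_{\mathcal V}^\perp\beta$. Write
$$R=\mathcal Q(ab^\top)=\mathcal P_\Omega(ab^\top+W)\quad\text{with }W\in T,\qquad m=\max(\|a\|_\infty,\|b\|_\infty).$$
Since $\|\mathcal P_\Omega W\|_F^2=-\langle\mathcal P_\Omega(ab^\top),W\rangle$, Lemmas 5 and 6(iii) give
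$$\|W\|_F\lesssim m,\qquad q_0=\|\mathcal P_\Omega(ab^\top)\|_F^2-O(m^2).\tag{8}$$

The function $q(\alpha,\beta)-q_0\|P_{\mathcal U}^\perp\alpha\|^2\|P_{\mathcal V}^\perp\beta\|^2$ has zero gradient and positive semidefinite Hessian at $(a,b)$, on all of $\mathbb R^{n_1}\times\mathbb R^{n_2}$. Expanding it gives $Rb=q_0a$, together with $S,S'\ge0$ and $C^2\le SS'$, where
$$S(\alpha)=q(\alpha,b)-q_0\|P_{\mathcal U}^\perp\alpha\|^2,\qquad S'(\beta)=q(a,\beta)-q_0\|P_{\mathcal V}^\perp\beta\|^2,$$
$$C(\alpha,\beta)=\langle\mathcal Q(\alpha b^\top),a\beta^\top\rangle+\alpha^\top R\beta-2q_0\langle a,\alpha\rangle\langle b,\beta\rangle .$$

Define
$$\beta^i=\Lambda_ib,\qquad h_i=\|\beta^i\|^2\le1,\qquad s_i=h_i-q_0(1-\|u_i\|^2),$$
and define $h_j',s_j'$ symmetrically for columns. The $i$th row of any matrix in the range of $\mathcal Q$ lies in the range of $\Lambda_i$. Hence $\mathcal Q(e_ib^\top)=\mathcal Q(e_i\beta^{i\top})$, and
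$$0\le S(e_i)\le s_i,\qquad h_i\ge q_0/2 .$$
The same fact for columns gives
$$S'(\beta)\le\sum_js_j'\beta_j^2\quad\text{for }\beta\perp\mathcal V.\tag{9}$$
Also $\sum_jh_j'\le\sum_{(i,j)\in\Omega}a_i^2$, so Lemma 6(i) gives
$$0\le\sum_js_j'\le n_2(p-q_0)+O(\sqrt n).\tag{10}$$
In particular $1-q_0\ge(1-p)/2$.

Finally, $\beta^i$ is the restriction of $b-V^\star\gamma_i$ to $\Omega_i$ for some $\gamma_i$. Lemma 5 applied to $e_i(V^\star\gamma_i)^\top$ gives $\|\gamma_i\|^2\le2/p$. Thus
$$|\beta^i_j|\le|b_j|+O(n^{-1/2})\lesssim m.\tag{11}$$

*The first-order condition.* Write $WP_{\mathcal V}^\perp=U^\star\xi b^\top+U^\star\zeta^\top$, with $\xi\in\mathbb R^r$ and $\zeta^\top b=0$. By (8) and Lemma 7, $\|\xi\|\lesssim m$ and $\|\zeta\|_F\lesssim\min(m,\sqrt{q_0})$. Now
$$q_0a_i=e_i^\top Rb=e_i^\top R\beta^i=a_ih_i+\langle u_i,\xi\rangle h_i+\langle\zeta u_i,\beta^i\rangle .$$
Using $q_0\le2h_i$, we obtain
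$$s_i|a_i|\lesssim n^{-1/2}\min(h_i,m).\tag{12}$$

*The second-order condition.* Write $\mathcal Q(e_i\beta^{i\top})=e_i\beta^{i\top}+\mathcal P_\Omega W'$ with $W'\in T$. Then
$$\tfrac p2\|W'\|_F^2\le-\langle e_i\beta^{i\top},W'\rangle\le\|u_i\|\sqrt{h_i}\,\|W'\|_F ,$$
so $\|W'\|_F\lesssim\sqrt{h_i/n}$. Bound $\langle\mathcal P_\Omega W',a\beta^{i\top}\rangle$ once by Cauchy-Schwarz, and once by Lemma 6(iii) with (11). This gives
$$C(e_i,\beta^i)=a_i(h_i+q_0-2q_0h_i)+O\big(n^{-1/2}\min(h_i,m)\big).$$
The coefficient of $a_i$ is at least $(1-q_0)h_i\gtrsim h_i$. From $C^2\le SS'$ we conclude
$$h_i|a_i|\lesssim\sqrt{s_iS'(\beta^i)}+n^{-1/2}\min(h_i,m).\tag{13}$$

All these estimates also hold with rows and columns exchanged. We may therefore assume $|a_{i_0}|=m$ for some $i_0$.

*Delocalization.* Use (12) and $S'(\beta^{i_0})\le h_{i_0}$ in (13), and divide by $h_{i_0}>0$. We get $m\lesssim(m\sqrt n)^{-1/2}+n^{-1/2}$, so $m\lesssim n^{-1/6}$.

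Let $x=a\circ a$, $y=b\circ b$ and $\nu=\max(\|x\|,\|y\|)$. Then $\max(m^2,n^{-1/2})\le\nu\le m$. By (8) and Lemma 6(ii), $q_0=p+O(\nu)$, and hence $h_i\ge p/4$ for every $i$.

*The contradiction.* By (10) and (8),
$$\sum_js_j'\lesssim n\nu,\qquad\sum_js_j'b_j^2\le\|\mathcal P_\Omega(ab^\top)\|_F^2-q_0+O(1/n)\lesssim m^2 .$$
Likewise $\sum_is_ia_i^2\lesssim m^2$. Now (9) and (11) give $S'(\beta^i)\lesssim\nu$, and (13) improves to
$$a_i^2\lesssim\nu s_i+m^2/n\quad\text{for every }i.\tag{14}$$
Multiplying by $a_i^2$ and summing gives $\|x\|^2\lesssim\nu m^2$. The same holds for $y$, so $\nu\lesssim m^2$.

But (12) gives $s_{i_0}\lesssim n^{-1/2}$. So (14) at $i_0$ reads $m^2\lesssim m^2n^{-1/2}$, which contradicts (2) when $c_0$ is small. ∎

## D The Threshold

### D.1 Proof of Lemma 4

We show that every orbit with $w_t\to0$ enters one of countably many null sets. Write $(\delta y,\delta z)$ for the difference of two orbits.

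*Geometric orbits.* For small $\gamma>0$, let $\mathcal N_0$ be the closed set of $w_0$ with $\|w_t\|\le\gamma\vartheta_1^t$ for all $t\ge0$. Every orbit with $\|w_t\|=O(\vartheta_1^t)$ enters $\mathcal N_0$.

Suppose two distinct points of $\mathcal N_0$ have the same $y$. By Lemma 1, the inequality $\|\delta y\|\le\|\delta z\|$ persists, and $\|\delta z_{t+1}\|\ge(1-C\gamma\vartheta_1^t)\|\delta z_t\|$. Then $\delta z_t\not\to0$, which is impossible. By Fubini's theorem $\mathcal N_0$ is null.

*The remaining orbits.* Let $z_*=\omega/\sqrt{8\eta F(\omega)}$ be a limit as in Lemma 2, and put
$$K=\eta\nabla^2F(z_*)=\frac{\nabla^2F(\omega)}{8F(\omega)} .$$
The spherical Hessian at $\omega$ is the restriction of $\nabla^2F(\omega)-4F(\omega)I$ to $\omega^\perp$. By hypothesis, the least eigenvalue of $K$ therefore satisfies $\beta_1<1/2$. Let $\beta_2$ be the next distinct eigenvalue, which exists because $K\omega=\frac32\omega$.

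Let $\mathcal N(z_*,t_0)$ be the closed set of points $w_{t_0}$ whose orbits satisfy $w_t\in\mathcal W$ and $\|\sqrt t\,z_t-z_*\|\le\gamma$ for all $t\ge t_0$. Here $\gamma=\gamma(z_*)$ is small and $t_0\ge\gamma^{-2}$. For two such orbits, (5) gives
$$\delta z^+=(I-K/t)\,\delta z+O\big(\gamma t^{-1}\|\delta z\|+t^{-1/2}\|\delta y\|\big),$$
$$\|\delta y^+\|\le\tfrac{1+\vartheta}2\|\delta y\|+O(t^{-3/2})\|\delta z\| .$$

Split $\delta z=\delta_1+\delta_2$ along the $\beta_1$-eigenspace and its orthogonal complement. In the cone $\|\delta_2\|\le\|\delta_1\|$, $\|\delta y\|\le\|\delta_1\|/t$, we have
$$\|\delta_1^+\|\ge\Big(1-\frac{\beta_1+C\gamma}t\Big)\|\delta_1\|,\qquad\|\delta_2^+\|\le\Big(1-\frac{\beta_2-C\gamma}t\Big)\|\delta_1\|,\qquad\|\delta y^+\|\le\frac{\|\delta_1^+\|}{t+1}.$$
For small $\gamma$ the cone is invariant and $\beta_1+C\gamma<1/2$. A nonzero difference in the cone would satisfy $\|\delta z_t\|\ge c\,t^{-\beta_1-C\gamma}$, whereas $\|\delta z_t\|\le2\gamma t^{-1/2}$. So each line parallel to a fixed $\beta_1$-eigenvector meets $\mathcal N(z_*,t_0)$ at most once, and this set is null. Countably many of the open balls of radius $\gamma(z_*)$ about $z_*$ cover all possible limits.

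*Conclusion.* The union of these null sets, combined with all orthogonal $O$, defines a null set of matrices $Z$. By Lemma 2 and rotation equivariance, every orbit starting in $\mathcal B$ enters it. The gradient step is a polynomial map, and by (3) its Jacobian determinant is not identically zero. Preimages of null sets under it are therefore null, and so is $\mathcal B$. ∎

### D.2 Proof of Theorem 1

*Location of $\lambda^\star$.* For unit $a$, the quadratic form $q(a,\cdot)$ vanishes on $\mathcal V$ and has trace at most $\max_i|\Omega_i|$. Thus $\min_bq(a,b)\le\max_i|\Omega_i|/(n_2-r)$. Lemma 6(i) and symmetry give the upper bound.

For the lower bound, choose by averaging a fixed $\Gamma\in\{\pm n_1^{-1/2}\}^{n_1}$ with $\|U^{\star\top}\Gamma\|^2\le r/n_1$. Normalize $P_{\mathcal U}^\perp\Gamma$ to get a unit vector $a$ with $\|a\|_\infty^2\le16\mu r/n_1$. Apply Lemma 5 to $T+\{a\beta^\top:\beta\in\mathbb R^{n_2}\}$. It gives $\min_bq(a,b)\ge(1-\delta)p$, with $\delta$ a universal multiple of $\sqrt{\mu r\log n/(pn_{\min})}$.

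*Part (b).* Let $(a,b)$ be a critical point of $F$ on the unit sphere with $F>0$.

Suppose $a$ and $b$ are both nonzero. If $q(a,b)=0$, criticality under rescaling of $a$ and $b$ would force $\|a\|=\|b\|$ and $F=0$. So $q(a,b)>0$, and Lemma 3 gives a direction of negative curvature that preserves both norms.

Suppose $b=0$. For unit $\beta\perp\mathcal V$,
$$F(\sqrt{1-s^2}\,a,\,s\beta)=\frac\lambda4+s^2\Big(\frac{q(a,\beta)}{2p}-\lambda\Big)+O(s^4).$$
Since $\lambda>\lambda^\star$, the bracket is negative for some $\beta$. The case $a=0$ is symmetric. Lemma 4 now applies.

*Part (a).* By symmetry, assume $\min_bq(a_0,b)>2\lambda p$ for a unit $a_0$. Put $\alpha=\|a\|$ and $\varsigma=\|b\|/\|a\|$. Suppose $w\in\mathcal W$, that $\alpha$ and $\varsigma$ are small, and that $a/\alpha$ is near $a_0$. Then Lemma 1 gives
$$a^+=(1-\eta\lambda\alpha^2)a+O(\alpha^3\varsigma^2+\alpha^4),\qquad\|b^+\|\le\big(1-\eta(\lambda+c)\alpha^2\big)\|b\|+O(\alpha^4).$$
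Hence $\alpha^+\le\alpha-c'\alpha^3$ and $\varsigma^+\le(1-c'\alpha^2)\varsigma+C\alpha^3$. The direction $a/\alpha$ moves by $O(\alpha^2\varsigma+\alpha^3)$.

Summation gives $\sum_t\alpha_t^3=O(\alpha_0)$ and $\sup_t\varsigma_t+\sum_t\alpha_t^2\varsigma_t=O(\varsigma_0+\alpha_0)$. So the assumed conditions persist for an open set of initial points, and on that set $w_t\to0$. Since $\|\nabla f(Z_t)\|_F=O(\alpha_t^3)$ is summable, $Z_t$ converges to a point of $\mathcal S$. ∎

## E Convergence Below the Threshold

### E.1 Proof of Theorem 2

Rescale so that $\sigma_1^\star=1$. Put $\delta=\epsilon/10$ and $h=\eta\lambda$. In this appendix, $\lesssim$ and $O(\cdot)$ hide fixed powers of $\kappa k/(p\epsilon)$. Any term $O(\sqrt\tau)$ is then negligible when $c_6$ is large. Write $\|\cdot\|_\Omega=p^{-1/2}\|\mathcal P_\Omega\cdot\|_F$, so that $\|\cdot\|_\Omega\lesssim\|\cdot\|_F$.

*Initialization.* Since $p\le1$, we have $n_1\ge c_4k\log n$. By the standard net bounds [19, Chapter 4], with high probability the singular values of $\Gamma$ lie in $[\frac34,\frac54]$ and $\|U^{\star\top}\Gamma\|\le\frac14$. The polar factor $A$ of $P_{\mathcal U}^\perp\Gamma$ then has squared row norms at most $8(\mu r+k)/n_1$. It is independent of $\Omega$, so Lemma 5 gives
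$$\big|\|W\|_\Omega-\|W\|_F\big|\le\tfrac\delta2\|W\|_F\quad\text{on }T_A=T+\{AB^\top\}.\tag{15}$$
After a rotation of its columns, $Z_0$ is within $O(\tau^3)$ of $[Z^\star,[\sqrt\tau A;0]]$.

Let $\phi(s)=s(1-hs)^2$, and define $s_0=\tau$ and $s_{t+1}=\phi(s_t)$. Let $P$ and $P_A$ project onto the ranges of $U$ and $[U^\star,A]$. With eigenvalues in decreasing order, define
$$V_1=V^{\star\top}V,\qquad V_2=P_{\mathcal V}^\perp V,\qquad J=V_1\Delta,\qquad\ell=\|E\|_\Omega,$$
$$\psi=\ell+\|J\|_F,\qquad\pi=\|P-P_A\|+\max_{i\le k-r}|\mathrm{eig}_i(\Delta)/s-1| .$$
Initially $\psi_0\lesssim\tau^3$ and $\pi_0\lesssim\tau^2$. We prove by induction that
$$\psi_t\le\tau s_t,\qquad\pi_t\le\tau.\tag{16}$$

*Consequences of (16).* The error $E=PE-(I-P)X^\star$ is within $\tau\|E\|_F$ of $T_A$. So (15) gives $\ell\ge(1-\delta)\|E\|_F$.

The identity $(UU^\top)^2=XX^\top+U\Delta U^\top$ gives $\|U\|^2\le2$. Then $UV_1^\top=XV^\star$ gives $\sigma_r(V_1)\ge1/(2\kappa)$. Since $V_1\Delta=O(\tau s)$, the bound on $\pi$ yields $\Delta=s\Pi+O(\tau s)$, where $\Pi$ projects onto $\ker V_1$. It follows that $\|V\|^2\le2$ and
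$$U^\top U\succeq\Delta+V_1^\top V_1\succeq(1-O(\tau))\,sI .$$
Since $UV_2^\top=EP_{\mathcal V}^\perp$, we also have $\|V_2\|_F\lesssim\ell/\sqrt s$.

Let $G=[MV;M^\top U]$, $g=\|G\|_F$ and $Y=MVV^\top+UU^\top M$. Then $\|Y\|_F\le2g$, and $Y$ is within $O(\tau g)$ of $T_A$. So $\|Y\|_\Omega\le3g$. As $\langle M,Y\rangle=g^2$, we get $g\le3\ell$.

For a lower bound on $g$, note that the rows of $(I-P)E$ lie in $\mathcal V$. Hence
$$\ell^2=\langle M,E\rangle\le\big(\|PM\|_F+\|MV^\star\|_F\big)\|E\|_F .$$
Here $\|PM\|_F\le(1+O(\tau))g/\sqrt s$. From $MV^\star V_1=MV-MV_2$ we get $\|MV^\star\|_F\lesssim g+\tau\ell$. Therefore $g\ge(1-2\delta)\sqrt s\,\ell$. With $\gamma=g^2/\ell$, taken to be $0$ when $\ell=0$,
$$\gamma\ge(1-4\delta)s\ell,\qquad\sqrt s\,g\le2\gamma.\tag{17}$$

*One step.* The regularizer cancels to first order in the product, so
$$E^+=E-\eta Y+\eta^2(\nabla_Uf)(\nabla_Vf)^\top .$$
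We have $\|\nabla_Uf\|\lesssim s$ and $\|\nabla_Vf\|_F\lesssim g+\|J\|_F$. Also $\|E-\eta Y\|_\Omega^2\le\ell^2-2\eta g^2+9\eta^2g^2$. Taking $\eta\le\delta/9$ and using (17),
$$\ell^+\le\ell-(1-\delta)\eta\gamma+O(\eta\tau\|J\|_F).$$

In the imbalance, it is the data term that cancels to first order:
$$\Delta^+=\phi(\Delta)-2h(\Delta V^\top V+V^\top V\Delta)+O(\eta sg).$$
Since $V^\top V\Delta=V_1^\top J+O(\ell^2)$, this becomes
$$\Delta^+=\phi(\Delta)-2h(J^\top V_1+V_1^\top J)+O(\eta\sqrt\tau\,\gamma).\tag{18}$$
Multiply by $V_1^+=V_1+hJ+O(\eta g)$ and use $V_1J^\top=JV_1^\top$. We obtain
$$J^+=J-2h\big(JV_1^\top V_1+V_1V_1^\top J\big)+O\big(\eta\tau\|J\|_F+\eta\sqrt\tau\,\gamma\big).$$
The operator $J\mapsto JV_1^\top V_1+V_1V_1^\top J$ is symmetric with spectrum in $[1/(4\kappa^2),4]$. Since $h\ge\epsilon\eta$, adding the estimates for $\ell$ and $J$ gives
$$\psi-\psi^+\ge(1-2\delta)\eta\gamma+\frac h{4\kappa^2}\|J\|_F\ge(1-\epsilon)\eta s\psi.\tag{19}$$

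*Closing the induction.* Since $U^+=U(I-h\Delta)-\eta MV$, we have $\|P^+-P\|\lesssim\eta g/\sqrt s\lesssim\eta\gamma/s$. The map $\phi$ is increasing on the spectrum of $\Delta$, and for $x$ near $s$ the ratio $\phi(x)/\phi(s)$ lies between $1$ and $x/s$. So (18), (19) and Weyl's inequality give
$$\pi^+\le\pi+O\big((\psi-\psi^+)/s\big).$$

We now use $\lambda\le\frac12-\epsilon$. By (19),
$$\psi\,\frac{s-s^+}s\le2\lambda\eta s\psi\le(1-\epsilon)(\psi-\psi^+),$$
and therefore
$$\frac\psi s-\frac{\psi^+}{s^+}\ge\epsilon\,\frac{\psi-\psi^+}s .$$
Thus $\psi_t/s_t$ is nonincreasing, and the increments of $\pi$ sum to $O(\psi_0/s_0)=O(\tau^2)$. This proves (16) for all $t$.

*The rate.* By (19) and Bernoulli's inequality,
$$\psi^+\le(1-hs)^{(1-\epsilon)/\lambda}\psi=(s^+/s)^{(1-\epsilon)/(2\lambda)}\psi .$$
Also $1/s_{t+1}\ge1/s_t+2h$, so $s_t/s_0\le(1+2h\tau t)^{-1}$. The theorem follows from $\|E_t\|_F\le2\psi_t$ and $2\psi_0\le\tau^2$. ∎
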